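# An elementary proof of the minimax lower bound for causal inference with high-dimensional discrete covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjusting for a discrete confounder is difficult when its number of categories $d$ is comparable to the sample size $n$. Zeng, Balakrishnan, Han and Kennedy (2024) quantified this difficulty: for $d\lesssim n\log n$, every estimator of the average treatment effect has worst-case mean squared error of order at least $\frac{d^2}{n^2\log^2 n}+\frac1n$. In this work we give a short, self-contained proof of their theorem. We bound the bias of an arbitrary bounded estimator directly, using Lagrange interpolation at the points $1,2,3,4,9,16,\dots$ and a telescoping sum over categories. The proof needs no approximation theory, duality, Poissonization or concentration inequality. It covers every $d$, and it also gives a lower bound that is uniform under weak positivity.

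## 1. Introduction

Observational studies often adjust for covariates with so many levels that most levels contain only a few subjects. Even when positivity holds in the population, many categories in the sample then have no treated unit. Zeng et al. (2024) studied the consequences for estimation of the average treatment effect (ATE). They showed that the usual plug-in estimator has mean squared error $O(d^2/n^2+1/n)$. Their main result is that no estimator can improve on the rate $d^2/(n\log n)^2+1/n$. Recently, Tan and Syrgkanis (2026) reported an estimator attaining this rate, and cited Zeng et al. (2024) for the lower bound. We are not aware of another proof of that bound.

The original proof follows the moment matching method for nonsmooth functionals (Lepski et al., 1999; Jiao et al., 2015; Wu and Yang, 2016, 2019); see Ma et al. (2021) for related work on off-policy evaluation. It first passes to Poisson sampling with approximate probability vectors. It obtains two priors by duality and a change of measure, and separates them using a converse theorem of approximation theory (Ditzian and Totik, 1987). It then bounds the total variation distance between trivariate Poisson mixtures, conditions the priors on concentration events, and applies the method of fuzzy hypotheses.

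Our argument keeps the cancellation of low-order moments and dispenses with these steps. Several of its ingredients come from earlier work. Restricting each category to a line of cell probabilities is an idea of Zeng et al. (2024), although our line is different. Valiant and Valiant (2010) and Canonne et al. (2022) built priors from the signs of interpolation weights, using zeros of orthogonal polynomials together with a few extra nodes; see also Adibi and Krysta (2026). Our choice of nodes, and the factorial estimate for their weights, are adapted from the dual polynomial for the OR function of Špalek (2008). Treating the mean of an estimator as a polynomial is familiar from Paninski (2003). Stick-breaking (e.g., Sethuraman, 1994) and Lindeberg's replacement of one coordinate at a time are classical.

We make three contributions.

1. Our main contribution is an elementary proof of the minimax lower bound, for every positivity level and every $d$. We compare only expectations, so the functional need not concentrate under the priors. We assign probabilities by stick-breaking, so they sum exactly to one and the sample size can stay fixed.
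2. We show that the same proof gives the dependence on the positivity constant $\epsilon$, with $n\epsilon$ in place of $n$.
3. As a separate complement, we give a short proof of the upper bound for the plug-in estimator.

Section 2 introduces the model. Section 3 states the bounds and explains the argument, Section 4 treats weak positivity, and Section 5 concludes. Complete proofs are in the appendix. The proof of the main theorem consists of Sections A.2, A.3 and B.1.

## 2. Setup and Notation

### 2.1 Data Generating Process

The data $Z_1,\dots,Z_n$ are independent copies of $Z=(X,A,Y)$, with covariate $X\in[d]=\{1,\dots,d\}$, treatment $A\in\{0,1\}$ and outcome $Y\in\{0,1\}$. The law $\mathbb P$ of $Z$ is determined by

$$
p_k=\mathbb P(X=k),\qquad \pi_k=\mathbb P(A=1\mid X=k),\qquad \mu_{ak}=\mathbb P(Y=1\mid X=k,A=a).
$$

### 2.2 Causal Assumptions and Other Notation

For $\epsilon\in(0,1/2)$, let $\mathcal D(\epsilon)$ be the set of such laws that satisfy positivity, meaning $\epsilon\le\pi_k\le1-\epsilon$ for all $k$. Define

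$$
\psi_a=\sum_{k=1}^d p_k\mu_{ak},\qquad \psi=\psi_1-\psi_0 .
$$

Under consistency and no unmeasured confounding, $\psi$ is the ATE. These two assumptions matter only for interpretation. The minimax risk is

$$
R^*(d,n)=\inf_T\sup_{\mathbb P\in\mathcal D(\epsilon)}\mathbb E_{\mathbb P}\big[(T-\psi_1)^2\big],
$$

where $T=T(Z_1,\dots,Z_n)$ ranges over all estimators.

We write $\delta_z$ for the point mass at $z$, and $\|D\|_1=\sum_z|D(z)|$ for a signed measure $D$. Also, $I(\cdot)$ is an indicator, $a\wedge b=\min(a,b)$, and logarithms are natural.

## 3. Average Treatment Effects

### 3.1 Upper Bound

Let $\hat\mu_{1k}$ be the average outcome of the treated units in category $k$, or zero if there are none. The plug-in estimator is $\hat\psi_1=n^{-1}\sum_i\hat\mu_{1X_i}$. The following is Theorem 1 of Zeng et al. (2024), with an explicit constant. It serves as a benchmark and is not used for the lower bound.

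**Theorem 1.** *For every $\mathbb P\in\mathcal D(\epsilon)$, we have $\operatorname{Var}(\hat\psi_1)\le 5/(\epsilon n)$ and*

$$
\mathbb E\big[(\hat\psi_1-\psi_1)^2\big]\le\frac{(1-\epsilon)^2}{\epsilon^2}\frac{d^2}{n^2}+\frac5{\epsilon n}.
$$

### 3.2 Minimax Lower Bound

We now state the main theorem.

**Theorem 2.** *For every $\epsilon\in(0,1/2)$ there is $c(\epsilon)>0$ such that, for all $n\ge2$ and $d\ge1$,*

$$
R^*(d,n)\ge c(\epsilon)\left\{\left(\frac{d}{n\log n}\wedge1\right)^2+\frac1n\right\}.
$$

If $d\le Cn\log n$ with $C\ge1$, removing the truncation at one costs at most a factor $C^2$. This recovers Theorem 2 of Zeng et al. (2024) in full. Every law in our proof has $\mu_{0k}=0$ for all $k$, so the bound also holds for the ATE $\psi$.

To see the idea, fix $\kappa=1/\epsilon-2$ and a small scale $\lambda$. Give one category treated mass $\lambda u$ and untreated mass $\lambda(u+\kappa)$, and let all its treated units have the same outcome $y\in\{0,1\}$. Positivity holds when $u\ge1$. At the forbidden value $u=0$, switching $y$ moves $\psi_1$ by $\lambda\kappa$ and leaves the law of the data unchanged. The following lemma lets us reach $u=0$ by extrapolating from permitted values.

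**Lemma 1.** *For an integer $K\ge2$, let*

$$
U=\{2,3\}\cup\{1,4,9,\dots,K^2\},\qquad w_u=\prod_{v\in U\setminus\{u\}}\frac{v}{v-u}\quad(u\in U).
$$

*Then $\sum_{u}w_uf(u)=f(0)$ for every polynomial $f$ of degree at most $K$. Moreover, $\sum_u u|w_u|\le M$ for an absolute constant $M$.*

When $\lambda$ is a small multiple of $1/(nK)$, the mean of any bounded estimator is within $O(e^{-K})$ of a polynomial of degree $K$ in $u\in[0,K^2]$. For $K\asymp\log n$, extrapolation therefore shows that one category forces a bias of order $1/(n\log n)$. The bound on $\sum_u u|w_u|$ says that the category also uses only this much probability on average. Hence there is room for order $n\log n$ such categories. The next proposition shows that their biases add.

**Proposition 1.** *Let $K\ge2$ be an integer, $\kappa=1/\epsilon-2$ and $\lambda=1/(30nK)$. Suppose that*

$$
\lambda(2K^2+\kappa)<1\qquad\text{and}\qquad 4Me^{-K}\le\lambda\kappa. \tag{1}
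$$

*Then every estimator $T$ with values in $[0,1]$ satisfies*

$$
\sup_{\mathbb P\in\mathcal D(\epsilon)}\big|\mathbb E_{\mathbb P}T-\psi_1\big|\ge\frac1{8M}\left\{(d-1)\lambda\kappa\wedge\frac{\kappa}{2M+\kappa}\right\}.
$$

Since mean squared error is at least squared bias, this gives the first term in Theorem 2. The term $1/n$ comes from a standard comparison of two laws.

## 4. Role of Positivity

Theorem 1 suggests that $n\epsilon$ is the effective sample size when treatment can be rare. Proposition 1 is explicit in $\epsilon$, so a different choice of $K$ gives the corresponding lower bound.

**Theorem 3.** *There is an absolute constant $c>0$ such that, whenever $\epsilon\le1/4$, $n\epsilon\ge2$ and $d\ge1$,*

$$
R^*(d,n)\ge c\left\{\left(\frac{d}{n\epsilon\log(n\epsilon)}\wedge1\right)^2+\frac1{n\epsilon}\right\}.
$$

The plug-in estimator always has risk at most one. Theorems 1 and 3 thus show that it is minimax up to a factor of order $\log^2(n\epsilon)$ throughout this range, even when $\epsilon$ shrinks with $n$.

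## 5. Discussion

In this paper we derived the minimax lower bound from the failure of identification in a category where nobody is treated. Positivity excludes such a category, but a bounded estimator varies too smoothly with the cell probabilities to escape its effect. The proof also shows that $d/(n\log n)\wedge1$ is a lower bound on the order of the *bias* of every $[0,1]$-valued estimator, for $d\ge2$ and large $n$, whatever its variance.

We have not optimized constants, and we do not prove an upper bound matching Theorem 3 uniformly in $\epsilon$. It would be interesting to know whether stick-breaking similarly shortens lower bounds for other functionals of discrete distributions.

# Appendix

## A. Proof of Main Results

### A.1 Proof of Theorem 1

By symmetry, $\mathbb E\hat\psi_1=\mathbb E\hat\mu_{1X_1}$. Given all covariates and treatments, $\hat\mu_{1X_1}$ has mean $\mu_{1X_1}$, unless category $X_1$ has no treated unit, in which case it is zero. Using $t(1-t)^{n-1}\le1/n$ with $t=p_k\pi_k$, we get

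$$
0\le\psi_1-\mathbb E\hat\psi_1\le\sum_{k=1}^dp_k(1-\pi_k)(1-p_k\pi_k)^{n-1}\le\frac{1-\epsilon}{\epsilon}\,\frac dn .
$$

For the variance we use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). It states that if $S,S_1,\dots,S_n$ are square-integrable functions of independent variables $Z_1,\dots,Z_n$, and $S_i$ does not depend on $Z_i$, then $\operatorname{Var}(S)\le\sum_i\mathbb E(S-S_i)^2$.

Take $S=\sum_j\hat\mu_{1X_j}$, and let $S_i$ be the same statistic computed without observation $i$. Suppose category $X_i$ contains $N$ other units, of which $L$ are treated. Deleting observation $i$ removes one summand and changes $N$ others by at most $A_i/(L+1)$ each. Hence $|S-S_i|\le1+A_iN/(L+1)$.

Given $X_i=k$ and $N$, the variables $A_i\sim\text{Bernoulli}(\pi_k)$ and $L\sim\text{Bin}(N,\pi_k)$ are independent. Since $L+2\le2(L+1)$,

$$
\mathbb E\left[\frac{N^2}{(L+1)^2}\,\Big|\,X_i=k,N\right]\le2\sum_{\ell=0}^N\binom{N+2}{\ell+2}\pi_k^\ell(1-\pi_k)^{N-\ell}\le\frac2{\pi_k^2}.
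$$

Thus $\mathbb E(S-S_i)^2\le2+4/\epsilon\le5/\epsilon$, and $\operatorname{Var}(\hat\psi_1)=\operatorname{Var}(S)/n^2\le5/(\epsilon n)$. $\square$

### A.2 Proof of Proposition 1

Write $B(\mathbb P)=\psi_1(\mathbb P)-\mathbb E_{\mathbb P}T$. Take $U$ and $w_u$ from Lemma 1, and set $W=\sum_u|w_u|$. Since $\sum_uw_u=1$ and every node is at least one, $1\le W\le M$.

**Step 1: Construct the priors.** Define two laws $\nu_+$ and $\nu_-$ for a pair $(u,y)\in U\times\{0,1\}$. Under both, draw $u$ with probability $|w_u|/W$. Set $y=I(w_u>0)$ under $\nu_+$ and $y=I(w_u<0)$ under $\nu_-$. Then, for any function $F$,

$$
\mathbb E_{\nu_+}F-\mathbb E_{\nu_-}F=\frac1W\sum_{u\in U}w_u\{F(u,1)-F(u,0)\}. \tag{2}
$$

Given pairs $(u_k,y_k)$ for $k<d$, put $s_k=\lambda(2u_k+\kappa)$, which lies in $(0,1)$ by (1). For $k\le d$ put $r_k=\prod_{j<k}(1-s_j)$. Each category $k<d$ takes the fraction $s_k$ of the remaining mass $r_k$:

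$$
p_k=r_ks_k,\qquad \pi_k=\frac{u_k}{2u_k+\kappa},\qquad \mu_{1k}=y_k,\qquad\mu_{0k}=0 .
$$

The last category has $p_d=r_d$, $\pi_d=1/2$ and $\mu_{1d}=\mu_{0d}=0$. The $p_k$ sum to one, and $\epsilon=1/(2+\kappa)\le\pi_k\le1/2$. So every choice of pairs gives a law in $\mathcal D(\epsilon)$.

**Step 2: Change one category.** Fix $k<d$ and all pairs except $(u_k,y_k)=(u,y)$. This also fixes $r_k$. The law of one observation is

$$
\mathbb P_{u,y}=H+r_k\Big[\lambda u\,\delta_{(k,1,y)}+\lambda(u+\kappa)\,\delta_{(k,0,0)}+\{1-\lambda(2u+\kappa)\}\,G\Big].
$$

Here $H$ is the restriction of the law to $\{X<k\}$ and $G$ is the conditional law given $X>k$. Neither depends on $(u,y)$. Therefore

$$
\mathbb P_{u,y}=Q+uD_y,\qquad D_y=\lambda r_k\big(\delta_{(k,1,y)}+\delta_{(k,0,0)}-2G\big),\qquad\|D_y\|_1=4\lambda r_k,
$$

where $Q$ does not depend on $(u,y)$ and is a probability distribution, because $\lambda\kappa<1$.

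Now expand

$$
\mathbb E_{\mathbb P_{u,y}}T=\sum_{z_1,\dots,z_n}T(z_1,\dots,z_n)\prod_{i=1}^n\{Q(z_i)+uD_y(z_i)\}
$$

in powers of $u$. The constant term does not depend on $y$. As $|T|\le1$, the coefficient of $u^j$ is at most $\binom nj\|D_y\|_1^j$ in absolute value. Also, switching $y$ from $0$ to $1$ increases $\psi_1$ by $p_k$. Hence

$$
B(\mathbb P_{u,1})-B(\mathbb P_{u,0})=r_k\lambda(2u+\kappa)-\sum_{j=1}^na_ju^j,\qquad|a_j|\le2\binom nj(4\lambda r_k)^j. \tag{3}
$$

Substitute (3) into (2). By Lemma 1, the terms of degree at most $K$ contribute their value at $u=0$ divided by $W$, namely $r_k\lambda\kappa/W$. For the other terms, use $u\le K^2$, $r_k\le1$, $\binom nj\le(en/j)^j$ and $4e^2<30$ to obtain

$$
\sum_{j>K}|a_j|u^j\le2r_k\sum_{j>K}(4e\lambda nK)^j\le2r_k\sum_{j>K}e^{-j}\le2r_ke^{-K}.
$$

Since $\sum_u|w_u|/W=1$, we conclude from $W\le M$ and (1) that

$$
\mathbb E_{\nu_+}B(\mathbb P_{u,y})-\mathbb E_{\nu_-}B(\mathbb P_{u,y})\ge r_k\left(\frac{\lambda\kappa}{W}-2e^{-K}\right)\ge\frac{r_k\lambda\kappa}{2M}. \tag{4}
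$$

**Step 3: Sum over categories.** For $0\le k\le d-1$, let $b_k$ be the mean of $B$ when the pairs are independent, the first $k$ have law $\nu_+$, and the rest have law $\nu_-$. The fractions $s_j$ have the same mean $m\in(0,1)$ under both laws. By Lemma 1 and $W\ge1$, we have $m\le\lambda(2M+\kappa)$.

By independence, $\mathbb Er_k=(1-m)^{k-1}$. Averaging (4) over the other pairs thus gives $b_k-b_{k-1}\ge(1-m)^{k-1}\lambda\kappa/(2M)$. Summing over $1\le k\le d-1$,

$$
2\sup_{\mathcal D(\epsilon)}|B|\ge b_{d-1}-b_0\ge\frac{\lambda\kappa}{2M}\cdot\frac{1-(1-m)^{d-1}}{m}\ge\frac{\lambda\kappa}{4M}\left\{(d-1)\wedge\frac1m\right\}.
$$

The last step uses $1-m\le e^{-m}$ and $1-e^{-t}\ge(t\wedge1)/2$ for $t\ge0$. The bound on $m$ completes the proof. $\square$

### A.3 Proof of Theorem 2

**Step 1: The parametric term.** We use the two-point argument of Chapman and Robbins (1951). Take $p_1=1$, $\pi_1=\epsilon$ and $\mu_{01}=0$. Let $\mu_{11}=1/2$ under $\mathbb P$ and $\mu_{11}=1/2+h$ under $\mathbb P'$, where $h=\frac12\{1\wedge(n\epsilon)^{-1/2}\}$. Under $\mathbb P$, the likelihood ratio of the sample has second moment $(1+4\epsilon h^2)^n\le e$. If $T$ has worst-case risk $R$, the Cauchy–Schwarz inequality gives

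$$
h\le\mathbb E_{\mathbb P'}|T-\psi_1(\mathbb P')|+\mathbb E_{\mathbb P'}|T-\psi_1(\mathbb P)|\le\sqrt R+\sqrt{eR}\le3\sqrt R .
$$

Hence

$$
R^*(d,n)\ge\frac1{36}\left(1\wedge\frac1{n\epsilon}\right)\ge\frac1{36n}. \tag{5}
$$

**Step 2: The high-dimensional term.** Take $K=\lceil2\log n\rceil$, so that $2\le K\le4\log n$ and $e^{-K}\le n^{-2}$. Then (1) holds for all $n\ge n_0$, where $n_0$ depends only on $\epsilon$.

Truncating an estimator to $[0,1]$ cannot increase its risk, and its risk is at least its squared bias. For $n\ge n_0$ and $d\ge2$, Proposition 1 and $d-1\ge d/2$ therefore give

$$
R^*(d,n)\ge\frac{\kappa^2}{64M^2}\left\{\frac{d}{240\,n\log n}\wedge\frac1{2M+\kappa}\right\}^2 .
$$

Averaging this with (5) proves the theorem in this case. If $n<n_0$ or $d=1$, then $\{d/(n\log n)\wedge1\}^2\le\max(n_0,2)/n$, and (5) alone suffices. $\square$

### A.4 Proof of Theorem 3

Put $N=n\epsilon$ and $K=\lceil2\log N\rceil$. Since $\epsilon\le1/4$, we have $2\le1/(2\epsilon)\le\kappa\le1/\epsilon$. It follows that

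$$
\frac1{60NK}\le\lambda\kappa\le\frac1{30NK},\qquad2\lambda K^2\le\frac K{15N},\qquad e^{-K}\le\frac1{N^2}.
$$

Thus (1) holds once $N$ is at least an absolute constant $N_0$. For $N\ge N_0$ and $d\ge2$, truncation and Proposition 1 give

$$
R^*(d,n)\ge\frac1{64M^2}\left\{\frac{d}{480\,N\log N}\wedge\frac1{M+1}\right\}^2 .
$$

Average this with the bound $R^*(d,n)\ge1/(36N)$ from (5). As before, that bound alone suffices when $N<N_0$ or $d=1$. $\square$

## B. Proof of Auxiliary Results

### B.1 Proof of Lemma 1

The identity is Lagrange's interpolation formula on the $K+2$ nodes of $U$, evaluated at zero. It remains to bound the weights.

For $u=j^2$, the other square nodes contribute to $|w_u|$ the factor

$$
\prod_{\substack{1\le i\le K\\ i\ne j}}\frac{i^2}{|i-j|\,(i+j)}
=\frac{(K!)^2}{j^2}\cdot\frac1{(j-1)!\,(K-j)!}\cdot\frac{2j\cdot j!}{(K+j)!}
=2\,\frac{\binom{2K}{K+j}}{\binom{2K}{K}}\le2 .
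$$

Including the factors from the nodes $2$ and $3$, we obtain

$$
\sum_{j=1}^Kj^2|w_{j^2}|\le\sum_{j=1}^\infty\frac{12j^2}{(j^2-2)(j^2-3)}<\infty .
$$

For $u\in\{2,3\}$, we have $u|w_u|=6\prod_{i=1}^K|1-u/i^2|^{-1}$. No factor $1-u/i^2$ vanishes and $\sum_i i^{-2}<\infty$, so this product has a finite limit as $K\to\infty$. Hence $\sum_uu|w_u|$ is bounded uniformly in $K$. $\square$
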